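# QUANTIFYING TASK COMPLEXITY THROUGH CURVATURE: A SQUARE LAW FOR HALFSPACE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many linear yes/no questions does it take to tell on which side of a curved boundary a random point lies? The minimum expected number has been proposed as a measure of task complexity, with the suggestion that it reflects the curvature of the boundary. We find the relation for Gaussian inputs. For every task of bounded Gaussian surface area, the complexity is bounded above and below by the **square of the total absolute curvature** of the least curved boundary that approximately solves the task. The constants depend only on the surface area and the accuracy, and not on the dimension. No convexity or parametric form is assumed, and the exponent of the constant in the upper bound is optimal up to a logarithm. A greedy encoder attains the upper bound. Adaptivity is essential: with questions fixed in advance, no fixed power of the curvature suffices. The main tool is a structure theorem. If the Hessian of a function has expected nuclear norm $K$, then averaging out $O(1+K^2)$ directions removes almost all of its low-degree variance.

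## 1 INTRODUCTION

A linear classifier is evaluated by asking one question about its input. What happens when the boundary bends? Can the number of questions be read off from the geometry, even in very high dimension?

Chattopadhyay et al. (2020) define the complexity $C_Q(X;Y)$ of a task as the least expected number of adaptive queries from a set $Q$ needed to predict $Y$ from $X$. Their first example, *decision boundary complexity*, takes $Q$ to be all halfspaces. They remark that it depends on the curvature of the boundary, but give no quantitative relation. Their characterization of $C_Q$ by entropy, and their guarantee for the greedy Information Pursuit algorithm, both require that every binary question about $Y$ be available. For a binary label, this means that one may ask for the label itself.

Familiar measures do not fill this gap. Gaussian surface area controls the cost of learning a set (Klivans et al., 2008), but a halfspace and a ball have comparable areas and need $1$ and $\Theta(d)$ queries respectively. The number of relevant directions (De et al., 2019) ignores adaptivity. Hessian-based penalties (Aziznejad et al., 2023) quantify non-linearity but do not count questions.

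We show that for Gaussian inputs the right quantity is the total absolute curvature, the Gaussian integral over the boundary of the sum of the absolute principal curvatures. For fixed surface area and accuracy, we prove the following.

- **Small curvature makes a task easy:** A boundary of total curvature $K$ can be decided with $O(1+K^2)$ halfspace queries, in any dimension.
- **Easy tasks have small curvature:** A task that can be solved with $n$ queries is close to one whose boundary has total curvature $O(\sqrt n)$.
- **A greedy encoder suffices:** A variant of Information Pursuit that maximizes noise stability is within a constant factor of the optimum, with a constant factor more error.

Section 2 states the law. Section 3 describes the encoder and the structure theorem behind it. Section 4 shows by examples which features of the law cannot be improved. All proofs are in the Appendix.

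## 2 QUANTIFYING DECISION BOUNDARY COMPLEXITY

Let $X$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, with density $\varphi$. Other Gaussian laws reduce to this one by whitening. A task is a measurable set $A$, with label $Y=1_A(X)$. The letters $G,G_0,G_1,\dots$ denote independent copies of $X$, and $c$ denotes a positive absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(\gamma),L^2(\gamma)$.

**Defining task complexity.** An encoder adaptively asks queries "is $\langle v,X\rangle>b$?", stops, and predicts $Y$. Let $C^\epsilon(A)$ be the infimum of the expected number of queries over deterministic encoders with error probability at most $\epsilon$. This is the averaged form of the $\epsilon$-approximate complexity of Chattopadhyay et al. (2020). Indeed, the expected total variation distance between $p(y\mid X)$ and $p(y\mid \text{code})$ is within a factor of two of the least error probability given the code.

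**Defining surface area and curvature.** Call an open set *smooth* if near each boundary point it has the form $\{h>0\}$ with $h$ smooth and $\nabla h\neq0$. Let $\nu$ be its outer unit normal. Let $\mathrm{II}$ be the tangential derivative of $\nu$, viewed as a symmetric $d\times d$ matrix with $\mathrm{II}\,\nu=0$. Its other eigenvalues are the principal curvatures. The Gaussian surface area and the total absolute curvature are

$$\Gamma(A)=\int_{\partial A}\varphi,\qquad K(A)=\int_{\partial A}\|\mathrm{II}\|_*\,\varphi .$$

Put $X_\theta=X\cos\theta+G\sin\theta$. A task is *$p$-stable* if

$$\mathbb P[1_A(X)\ne1_A(X_\theta)]\le p\theta\qquad\text{for all }0<\theta\le\pi/2. \tag{1}$$

For smooth $A$, the left side is at most $\sqrt{2/\pi}\,\theta\,\Gamma(A)$ (Ledoux, 1994). So every smooth set with $\Gamma(A)\le p$ is $p$-stable.

**The square law.** Tiny ripples can make $K(A)$ arbitrarily large while changing almost no labels. We therefore measure the curvature of a $p$-stable task at accuracy $\delta$ by

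$$\kappa_\delta(A)=\inf\{K(A'):\ A'\text{ smooth},\ \Gamma(A')\le16p,\ \gamma(A\triangle A')\le\delta\}.$$

Throughout, $p\ge1$ and $0<\epsilon\le1/2$. The letter $\Lambda$ denotes a quantity $(p/\epsilon)^{cp^2/\epsilon^2}$, where $c$ may differ between statements.

**Theorem 1.** *In every dimension, every $p$-stable task $A$ satisfies*

$$\Big(\frac{\epsilon}{2p}\Big)^4\kappa_{8\epsilon}(A)^2\ \le\ C^\epsilon(A)\ \le\ \Lambda\,\big(1+\kappa_{\epsilon/2}(A)^2\big).$$

*In particular, $C^\epsilon(A)\le\Lambda(1+K(A)^2)$ for every smooth $A$ with $\Gamma(A)\le p$.*

Both inequalities hold task by task, and neither has a logarithmic factor in $\kappa$ or $d$. The lower bound even applies to procedures that observe exact values $\langle v,X\rangle$, which we call *measurements* (see Appendix A.1 for a proof).

**Proposition 1.** *Suppose that a $p$-stable task $A$ is solved with error at most $\epsilon$ by a deterministic procedure making at most $n$ adaptive measurements in expectation, where $n>0$. Then some smooth $A'$ has $\gamma(A\triangle A')\le8\epsilon$, $\Gamma(A')\le16p$ and $K(A')\le4(p/\epsilon)^2\sqrt n$.*

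## 3 APPROXIMATING TASK COMPLEXITY USING STABILITY PURSUIT

Write $f=\sum_{j\ge0}f_j$ for the decomposition of $f\in L^2(\gamma)$ by Hermite degree, and let

$$U_\theta f(x)=\mathbb E f(x\cos\theta+G\sin\theta)=\sum_j(\cos\theta)^jf_j(x).$$

Fix an integer $k\ge2$ and set $\rho=\cos\theta=1-1/k$ and $\sigma=\sin\theta$. Then $\sigma^2\ge1/k$ and $\theta\le2/\sqrt k$. Define

$$\Sigma(f)=\sum_{j\ge1}\rho^{j-1}\,\mathbb E[\nabla f_j\nabla f_j^{\top}].$$

*Stability pursuit* for $f$ proceeds as follows.

1. After measuring values $a_1,\dots,a_t$ along orthonormal directions $v_1,\dots,v_t$, form the restriction $f^{(t)}(z)=f(\sum_ia_iv_i+z)$ to the orthogonal complement of these directions.
2. Measure along a top unit eigenvector $v_{t+1}$ of $\Sigma(f^{(t)})$, with ties broken measurably.
3. Stop after $N$ steps, or when no direction is left.

To classify $X$, we run this procedure for $f=1_A$ on the noisy input $X_\theta$, and output the more likely value of $1_A(X_\theta)$. Because of the noise, each measurement can be simulated exactly by a randomized encoder that asks $O(\log k)$ halfspace queries about $X$ in expectation (Appendix A.5).

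### 3.1 Approximation Guarantees for Stability Pursuit

**Theorem 2.** *Let $k=\lceil(56p/\epsilon)^2\rceil$. Let $A$ be any task and $A'$ any smooth set with $\Gamma(A')\le p$. If $N\ge\Lambda(1+K(A')^2)$, then stability pursuit for $1_A$ has error at most $10\,\gamma(A\triangle A')+\epsilon/2$. It asks $O(N\log k)$ halfspace queries in expectation.*

The encoder does not need to know $A'$. Taking $A'$ from Proposition 1 therefore compares it with the optimal encoder.

**Corollary 1.** *On every $p$-stable task, stability pursuit with suitable $k$ and $N$ reaches error $81\epsilon$ using at most $\Lambda(1+C^\epsilon(A))$ halfspace queries in expectation.*

### 3.2 From Small Curvature to Informative Directions

For a symmetric matrix $H$ and an integer $r\ge1$, define the norm

$$\|H\|_{(r)}=\sup\{\langle H,B\rangle:\ B=B^\top,\ \|B\|\le1,\ \|B\|_{\rm op}\le r^{-1/2}\}\ \le\ \min\{\|H\|,\ \|H\|_*/\sqrt r\}.$$

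Call $w$ *regular* if it is smooth and its derivatives of each positive order are bounded. For example, $U_\theta f$ is regular when $f$ is bounded or Lipschitz. Put $\eta_r(w)=\mathbb E\|\nabla^2w(X)\|_{(r)}$. The following structure theorem is the core of the paper (see Appendix A.2 for a proof).

**Theorem 3.** *For each $k\ge2$ there is $L=k^{O(k)}$ with the following property. For every regular $w$ with $\operatorname{Var}w\le1$ and every $r\ge1$, there is a subspace $F$ of dimension at most $Lr$ such that the orthogonal projection $\Pi$ onto $F^\perp$ satisfies*

$$\Big(\sum_{j=1}^k\big\|\mathbb E[w_j\mid\Pi X]\big\|_2^2\Big)^{1/2}\le L\,\eta_r(w)+\frac1k .$$

The theorem does not say that $w$ depends only on $F$. It says that almost all of the low-degree variance comes from terms that involve $F$, so measuring along $F$ lowers their degrees.

The proof starts from the fact that a Hermite coefficient tensor of $w$ is nearly of low rank once all but two of its slots are contracted with Gaussian vectors. We undo the contractions one at a time, and maintain that *two* slots lie in a small subspace. One slot would not be enough. Contracting the symmetrization of $I\otimes I$ with $G$ puts a factor $G$ in every term, although the tensor has no preferred subspace.

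Two further results connect Theorem 3 with boundaries and with the encoder. They are proved in Appendices A.3 and A.4.

**Proposition 2.** *Let $A$ be smooth with $\Gamma=\Gamma(A)$ and $K=K(A)$ finite. For all $M\ge1$ and $r\ge1$,*

$$\eta_r(U_\theta1_A)\le ck\Big(r^{-1/4}\sqrt{M\Gamma(\Gamma+K)}+1/M\Big).$$

**Proposition 3.** *Let $\operatorname{Var}f\le1$. Let $w$ be regular, and either $[0,1]$-valued or $1$-Lipschitz. If $L\eta_r(w)\le1/k$ and $N\ge k^2Lr$, then $N$ steps of stability pursuit for $f$ on input $X$ give*

$$\mathbb E\operatorname{Var}\big(f(X)\mid a_1,\dots,a_N\big)\le\mathbb E\big(f(X)-f(X_\theta)\big)^2+2\|f-w\|_2^2+7/k .$$

## 4 CASE STUDY: BALLS, CUBES AND MULTILINEAR BOUNDARIES

The statements in this section are proved in Appendix A.6.

**The exponent two is attained.** The centered ball of radius $\sqrt d$ has $\Gamma=\Theta(1)$ and $K=\Gamma\,(d-1)/\sqrt d$.

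**Proposition 4.** *For all sufficiently small $\epsilon$, this ball has $C^\epsilon\ge cd$.*

The same example shows that the choice of norm matters, since the Frobenius norm of $\mathrm{II}$ is below $1$ on this sphere.

**The constant must be exponential.** The complement of a rounded, one-sided cube shows that $\log\Lambda$ is optimal up to the factor $\log(p/\epsilon)$.

**Proposition 5.** *For all $p\ge1$ and all $\epsilon$ below an absolute constant, some smooth $A$ has $\Gamma(A)\le p$, $K(A)=O(p^2/\epsilon)$ and $C^\epsilon(A)\ge\exp(cp^2/\epsilon^2)$.*

**Adaptivity is essential.** Multilinear boundaries show that Theorem 1 cannot be obtained by projecting onto a fixed subspace.

**Proposition 6.** *For all integers $m,r\ge1$, some smooth $A$ has $\Gamma(A)\le16(m+1)$ and $K(A)=O_m(\sqrt r)$, and yet predicting $1_A$ with error $1/8$ from measurements fixed in advance requires $r^m/4$ of them.*

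**Beyond classification.** The same encoder estimates norms and other suprema of Gaussian processes.

**Proposition 7.** *Let $f(x)=\sup_{t\in T}\langle t,x\rangle$ for a nonempty subset $T$ of the unit ball, and let $W=\mathbb Ef(X)$. Then $k^{O(k)}(1+W^2)$ adaptive measurements estimate $f(X)$ with mean squared error at most $11/k$.*

## 5 CONCLUSION AND RELATED WORK

For stable tasks with Gaussian inputs, decision boundary complexity is equivalent to squared curvature, in the sense of Theorem 1. The result concerns deterministic binary labels and average error. It counts queries given an exact model, and does not address the cost of learning that model. We leave other input distributions open.

Information Pursuit goes back to Geman & Jedynak (1996). The guarantees of Chen et al. (2015) assume that the answers are conditionally independent given the target. Those of Chattopadhyay et al. (2024) assume that a sufficiently balanced test about the target is always available. Halfspace queries about a curved boundary need not satisfy either assumption. We take the noise stability potential from work on coordinate queries (Jones, 2016; Blanc et al., 2020). What is new is the bound on the number of steps in terms of curvature.

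Klivans et al. (2008) showed that surface area controls Hermite degree, and De et al. (2019) test whether a function of bounded surface area depends on few directions. The closest dimension-free approximation theorems that we know concern suprema of Gaussian processes. De et al. (2024) approximate a supremum to error $\delta W$ using a number of terms doubly exponential in $1/\delta$, and Nadimpalli (2026) obtains the optimal, singly exponential bound. These approximations are non-adaptive, and at fixed additive error their size bounds are at least exponential in $W$. Proposition 7 uses adaptivity to get a quadratic bound, and Theorem 1 needs no convexity. The integrated nuclear norm of the Hessian was proposed as a complexity measure by Aziznejad et al. (2023).

Theorem 3 has a classical algebraic counterpart. Hesse claimed that a form with singular Hessian does not depend on all of its variables after a linear substitution. Gordan & Noether (1876) refuted this, and the example in Proposition 6 is modeled on such counterexamples. Theorem 3 gives a weaker conclusion that is true and is stable under approximation. Its proof uses a monogamy inequality from quantum information, Lemma A.2.1, which also follows from the operator inequality of Lin et al. (2023).

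Several other techniques are borrowed. Lemma A.1.1 is a Gaussian analogue of level-two Fourier growth bounds for decision trees (Girish et al., 2021). Extracting a Hermite component by Bernstein's inequality is standard in the study of $K$-convexity (Bourgain & Milman, 1987). We also use layered dithering (Wilson, 2000), the hybrid argument of O'Donnell et al. (2005), and the zero-counting argument of Kane (2011).

# A APPENDIX

The following notation is used for any deterministic procedure making halfspace queries or measurements. By Gram–Schmidt, it can be simulated at no greater cost by measurements $a_j=\langle v_j,X\rangle$ along adaptively chosen orthonormal vectors. Their number $\ell\le d$ is a stopping time for $\mathcal F_j=\sigma(a_1,\dots,a_j)$, and we continue the sequence arbitrarily after $\ell$. Let $\Pi_j$ project onto $\{v_1,\dots,v_j\}^\perp$. Given $\mathcal F_j$, the vector $\Pi_jX$ is standard Gaussian on that subspace.

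## A.1 PROOF OF PROPOSITION 1

**Lemma A.1.1.** *If $f(X)\in[0,1]$ is $\mathcal F_\ell$-measurable, then $\|\mathbb E[f(X)(XX^\top-I)]\|_*\le\sqrt{\mathbb E\ell}$.*

*Proof.* Fix a symmetric $B$ with $\|B\|_{\rm op}\le1$. Put $q=X^\top BX-\operatorname{tr}B$ and $x_j=\sum_{i\le j}a_iv_i$. The martingale $q_j=\mathbb E[q\mid\mathcal F_j]$ starts at $0$ and has increments

$$2a_j\langle v_j,Bx_{j-1}\rangle+(a_j^2-1)\langle v_j,Bv_j\rangle .$$

Their conditional variances are $4\langle v_j,Bx_{j-1}\rangle^2+2\langle v_j,Bv_j\rangle^2$. To control the first term, note that

$$\mathbb E\big[\|\Pi_jBx_j\|^2\mid\mathcal F_{j-1}\big]=\|\Pi_{j-1}Bx_{j-1}\|^2-\langle v_j,Bx_{j-1}\rangle^2+\|\Pi_jBv_j\|^2 .$$

Summing up to $\ell$ gives $\mathbb E\sum_{j\le\ell}\langle v_j,Bx_{j-1}\rangle^2\le\mathbb E\sum_{j\le\ell}\|\Pi_jBv_j\|^2$. Since $\|\Pi_jBv_j\|^2+\langle v_j,Bv_j\rangle^2\le1$, we get $\mathbb Eq_\ell^2\le4\,\mathbb E\ell$. Hence $\mathbb E[fq]=\mathbb E[(f-\frac12)q_\ell]\le\sqrt{\mathbb E\ell}$. Take the supremum over $B$. $\square$

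*Proof of Proposition 1.* Let $f$ be the prediction. In this proof only, put $\theta=\epsilon/p$, and let $u=U_\theta f$. Gaussian integration by parts gives $\|\nabla u\|\le1/(2\theta)$ and

$$\nabla^2u(x)=\cot^2\theta\ \mathbb E\big[f(x\cos\theta+G\sin\theta)(GG^\top-I)\big]. \tag{2}$$

For fixed $x$, a measurement of $x\cos\theta+G\sin\theta$ is a measurement of $G$. Lemma A.1.1 and Jensen's inequality therefore give $\mathbb E\|\nabla^2u\|_*\le\theta^{-2}\sqrt n$.

By (1), $\|u-1_A\|_1\le\epsilon+p\theta=2\epsilon$. So $A_s=\{u>s\}$ satisfies $\gamma(A\triangle A_s)\le8\epsilon$ for all $s\in(\frac14,\frac34)$, and also $\gamma(\frac14<u<\frac34)\le8\epsilon$. By Sard's theorem almost every $s$ is a regular value. For these, $A_s$ is smooth and $\|\mathrm{II}\|_*\le\|\nabla^2u\|_*/\|\nabla u\|$ on its boundary. The coarea formula gives

$$\int_{1/4}^{3/4}\Gamma(A_s)\,ds\le\frac{8\epsilon}{2\theta}=4p,\qquad\int_{1/4}^{3/4}K(A_s)\,ds\le\theta^{-2}\sqrt n .$$

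Thus $\Gamma(A_s)/(8p)+K(A_s)/(2\theta^{-2}\sqrt n)\le2$ for some regular value $s\in(\frac14,\frac34)$. Take $A'=A_s$. $\square$

## A.2 PROOF OF THEOREM 3

**Notation for tensors.** For a tensor $T$ over $\mathbb R^d$, let $T(g)$ be its contraction with $g$ in the last slot. For a subspace $F$, let $\mathcal V_F$ be the span of the elementary tensors having at least two factors in $F$. Define

$$e_r(T)=\min_{\dim F\le r}\operatorname{dist}(T,\mathcal V_F).$$

Splitting every slot as $F\oplus F^\perp$ shows that $\mathcal V_F^\perp$ consists of the components with at most one slot in $F$. We use three facts.

(a) For an orthogonal projection $\Pi$ and $T$ of order $j$, we have $e_r(\Pi^{\otimes j}T)\le e_r(T)$. This holds because $\Pi^{\otimes j}\mathcal V_F\subseteq\mathcal V_{\Pi F}$.

(b) If $T$ is symmetric of order $j$ and $\Pi$ projects onto $F^\perp$, then the splitting gives

$$\|\Pi^{\otimes j}T\|\le\operatorname{dist}(T,\mathcal V_F)\le\sqrt j\,\|(\Pi^{\otimes(j-1)}\otimes I)T\| .$$

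(c) For a symmetric matrix, $e_r(H)\le\|H\|_{(r)}$. Indeed, by duality $H=H'+H''$ with symmetric summands satisfying $\|H'\|+\|H''\|_*/\sqrt r=\|H\|_{(r)}$. Removing the $r$ eigenvalues of $H''$ of largest modulus leaves norm at most $\|H''\|_*/\sqrt r$.

For a set $J$ of slots, flatten a tensor $S$ into a matrix whose rows are indexed by the slots in $J$. Let $R_J(S)$ be this matrix times its transpose. It has trace $\|S\|^2$ and the same nonzero eigenvalues as $R_{J^c}(S)$. Applying an orthogonal projection to slots outside $J$ can only decrease $R_J(S)$ in the semidefinite order. We call the last slot $z$, so that $R_1=\operatorname{tr}_zR_{1z}$, where $\operatorname{tr}_z$ is the partial trace.

**Lemma A.2.1.** *Let $D_1$ and $D_2$ be orthogonal projections acting on slots $(1,z)$ and $(2,z)$ respectively. If $\operatorname{tr}_zD_1\preceq I/M$ and $\operatorname{tr}_zD_2\preceq I/M$, then $\|D_2D_1\|_{\rm op}\le1/M$.*

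*Proof.* We may ignore all other slots. Write orthonormal bases of the two ranges as matrices $A_i$ and $B_l$ with columns indexed by $z$. Then $\sum_iA_iA_i^\top=\operatorname{tr}_zD_1$ and $\sum_lB_lB_l^\top=\operatorname{tr}_zD_2$. On three slots, unit vectors in the two ranges have the forms $\sum_iA_i\otimes y_i$ and $\sum_lB_l\otimes x_l$. Here $y_i$ is in slot $2$, $x_l$ is in slot $1$, and $\sum\|y_i\|^2=\sum\|x_l\|^2=1$. Their inner product is

$$\sum_{i,l}\langle A_i^\top x_l,B_l^\top y_i\rangle\le\Big(\sum_{i,l}\|A_i^\top x_l\|^2\Big)^{1/2}\Big(\sum_{i,l}\|B_l^\top y_i\|^2\Big)^{1/2}\le\frac1M .\qquad\square$$

**Lemma A.2.2.** *Let $j\ge2$. Let $S$ have order $j+1$ and norm $1$, and be symmetric in its first $j$ slots. If $R_1(S)\preceq\tau I$ with $r\tau\le(16j)^{-5}$, then $\mathbb E\,e_r(S(G))\ge1/2$.*

*Proof.* Put $M=8j$. Let $D_1$ be the spectral projection of $R_{1z}(S)$ onto eigenvalues above $M\tau$, and let $S'=D_1S$. Since $D_1$ does not act on slot $2$, we have $R_2(S')\preceq R_2(S)\preceq\tau I$. Let $D_2$ be the spectral projection of $R_{2z}(S')$ onto eigenvalues above $M\tau$. Decompose

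$$S=S_1+S_2+S_3,\qquad S_1=(I-D_1)S,\quad S_2=(I-D_2)S',\quad S_3=D_2D_1S .$$

For $a=1,2$, the construction gives $\|S_a\|\le1$, $R_a(S_a)\preceq\tau I$ and $R_{az}(S_a)\preceq M\tau I$. Moreover $D_1\preceq R_{1z}(S)/(M\tau)$ and $D_2\preceq R_{2z}(S')/(M\tau)$. Taking partial traces and applying Lemma A.2.1 gives $\|S_3\|\le1/M$.

For $a=1,2$, flatten $S_a(G)$ into a matrix $Z=\sum_ig_iZ_i$ with rows indexed by slot $a$, where the $g_i$ are the coordinates of $G$. Then $\sum_iZ_iZ_i^\top=R_a(S_a)$, and $\sum_iZ_i^\top Z_i$ has the same nonzero eigenvalues as $R_{az}(S_a)$. Both have trace at most $1$. Wick's formula gives

$$\mathbb E\operatorname{tr}\big[(ZZ^\top)^2\big]=\operatorname{tr}\Big[\Big(\sum_iZ_iZ_i^\top\Big)^2\Big]+\operatorname{tr}\Big[\Big(\sum_iZ_i^\top Z_i\Big)^2\Big]+\sum_{i,l}\operatorname{tr}\big[(Z_l^\top Z_i)^2\big]\le(M+2)\tau,$$

because the last sum is at most $\sum_{i,l}\|Z_l^\top Z_i\|^2$, which equals the first term. Every orthogonal projection $P$ of rank at most $r$ satisfies $\|PZ\|^4\le r\operatorname{tr}[(ZZ^\top)^2]$. Write $P^{(a)}$ for $P$ acting on slot $a$. Treating the three summands of $S$ separately, we obtain

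$$\mathbb E\sup_P\|P^{(1)}P^{(2)}S(G)\|\le2\big((M+2)r\tau\big)^{1/4}+\frac1M\le\frac1{4j}.$$

If $P$ projects onto $F$, the projection onto $\mathcal V_F$ is dominated by $\sum_{a<b}P^{(a)}P^{(b)}$. Since $S(G)$ is symmetric, its component in $\mathcal V_F$ has norm at most $j\|P^{(1)}P^{(2)}S(G)\|$.

Finally, $\|S(G)\|^2$ is a convex combination of squared standard normals, so $\mathbb E\|S(G)\|\ge\sqrt{2/\pi}$ by concavity of the square root. Thus $\mathbb E\,e_r(S(G))\ge\sqrt{2/\pi}-\frac14>\frac12$. $\square$

**Lemma A.2.3.** *Let $T$ be symmetric of order $j+1\ge3$, let $n\ge1$ be an integer, and put $b=4(16j)^5r$. Then*

$$e_{nb}(T)\le\sqrt{j+1}\,\big(2\,\mathbb E\,e_r(T(G))+2^{-n}\|T\|\big).$$

*Proof.* Start from $F_0=\{0\}$. Given $F_i$, let $\Pi_i$ project onto $F_i^\perp$ and put $S_i=(\Pi_i^{\otimes j}\otimes I)T$. Obtain $F_{i+1}$ by adding to $F_i$ the top $\min(b,d)$ eigenvectors of $R_1(S_i)$. Then

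$$R_1(S_{i+1})\preceq\Pi_{i+1}R_1(S_i)\Pi_{i+1}\preceq\frac{\|S_i\|^2}b\,I .$$

Suppose that $\|S_{i+1}\|>\|S_i\|/2$ for some $i<n$. Then Lemma A.2.2 applies to $S_{i+1}/\|S_{i+1}\|$ with $\tau=4/b$. Together with (a), this gives

$$\|S_n\|\le\|S_{i+1}\|\le2\,\mathbb E\,e_r(S_{i+1}(G))\le2\,\mathbb E\,e_r(T(G)).$$

Otherwise $\|S_n\|\le2^{-n}\|T\|$. In both cases, apply (b) with $F=F_n$. $\square$

Now let $w$ be as in Theorem 3, and put $T_j=\mathbb E[\nabla^jw]/\sqrt{j!}$. This symmetric tensor has $\|T_j\|=\|w_j\|_2\le1$ for $j\ge1$. The leading part of $w_j$ is $\langle T_j,x^{\otimes j}\rangle/\sqrt{j!}$, and $\|\mathbb E[w_j\mid\Pi X]\|_2=\|\Pi^{\otimes j}T_j\|$ for every orthogonal projection $\Pi$.

**Lemma A.2.4.** *Let $2\le j\le k\le n$ and $m=j-2$. Then*

$$\mathbb E\|T_j(G_1,\dots,G_m)\|_{(r)}\le(2n\sqrt k)^m\big(\eta_r(w)+(n+3)2^{-n-1}\big).$$

*Proof.* For $m=0$ this is Jensen's inequality, so let $m\ge1$. Put $h=1/(2\sqrt k)$. Every $s\in[-h,h]^m$ has $\|s\|\le\frac12$. Define

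$$H_s=\mathbb E_{G_0}\nabla^2w\Big(\sum_is_iG_i+\sqrt{1-\|s\|^2}\,G_0\Big)=\sum_{l\ge0}\|s\|^l\,(\nabla^2w_{l+2})\Big(\sum_is_iG_i/\|s\|\Big),$$

where the terms are extended to $s=0$ by continuity. By Jensen's inequality, $\mathbb E\|H_s\|_{(r)}\le\eta_r(w)$.

The polynomial $\nabla^2w_{l+2}$ contains only degrees $l,l-2,\dots$. So the $l$th term is a homogeneous polynomial of degree $l$ in $s$. The monomial $s_1\cdots s_m$ arises only from the leading part of the term $l=m$, since the lower parts carry a factor $\|s\|^2$. Its coefficient is $\sqrt{j!}\,T_j(G_1,\dots,G_m)$.

For fixed $s$ the terms are orthogonal in $L^2$, and the $l$th has squared norm at most $4^{-l}(l+2)(l+1)\|w_{l+2}\|_2^2$. Hence the sum of the terms with $l>n$ has $L^2$ norm at most $(n+3)2^{-n-1}$.

Bernstein's inequality says that $|g'(0)|\le(n/h)\max_{[-h,h]}|g|$ for polynomials $g$ of degree at most $n$. By the Hahn–Banach theorem there is a signed measure $\mu$ on $[-h,h]$, of total variation at most $2n\sqrt k$, with $\int g\,d\mu=g'(0)$ for all such $g$. Integrating the terms $l\le n$ against $\mu^{\otimes m}$ therefore yields exactly $\sqrt{j!}\,T_j(G_1,\dots,G_m)$. The lemma follows from the triangle inequality and $\|\cdot\|_{(r)}\le\|\cdot\|$. $\square$

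*Proof of Theorem 3.* Fix $2\le j\le k\le n$. For $2\le i\le j$, let $T^{(i)}$ be the tensor of order $i$ obtained by contracting $T_j$ with $j-i$ independent Gaussian vectors. Then $\mathbb E\|T^{(i)}\|\le1$. Put

$$r_i=\big(4n(16k)^5\big)^{i-2}r,\qquad\alpha_i=\mathbb E\,e_{r_i}(T^{(i)}).$$

Apply Lemma A.2.3 conditionally on $T^{(i+1)}$. This gives $\alpha_{i+1}\le\sqrt k(2\alpha_i+2^{-n})$, so $\alpha_{i+1}+2^{-n}\le2\sqrt k(\alpha_i+2^{-n})$. Fact (c) and Lemma A.2.4 bound $\alpha_2$. We conclude that

$$e_{r_j}(T_j)=\alpha_j\le(4nk)^k\big(\eta_r(w)+(n+3)2^{-n}\big).$$

Choose $n=O(k\log k)$, with $n\ge k$, such that $(4nk)^k(n+3)2^{-n}\le k^{-2}$. Let $F$ be spanned by the vector $T_1$ and by subspaces attaining $e_{r_j}(T_j)$ for $2\le j\le k$. Then $\dim F\le k^{O(k)}r$ and $\Pi T_1=0$. By (b), $\|\Pi^{\otimes j}T_j\|\le e_{r_j}(T_j)$ for $2\le j\le k$. Summing over $j$ proves the theorem. $\square$

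## A.3 PROOF OF PROPOSITION 2

**Lemma A.3.1.** *Under the hypotheses of Proposition 2,*

$$\big\|\mathbb E[1_A(X)(XX^\top-I)]\big\|_{(r)}\le c\Big(r^{-1/4}\sqrt{M\Gamma(\Gamma+K)}+1/M\Big).$$

*Proof.* Fix a symmetric $B$ with $\|B\|\le1$ and $\|B\|_{\rm op}\le\beta:=r^{-1/2}$. Put $q(y)=\langle By,y\rangle-\operatorname{tr}B$. We must bound $\mathbb E[1_Aq]$.

Choose a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, with $|\zeta'|\le1$. Let

$$\chi(y)=\zeta\big((q(y)^2+\|By\|^2)/M^2\big).$$

On the support of $\chi$ we have $|q|\le2M$ and $\|By\|\le2M$. Since $\nabla q=2By$, it follows that $\|\nabla\chi\|\le20$. We apply the divergence theorem twice below, to bounded fields with integrable weighted divergences. Unboundedness of the domain is handled by inserting $\zeta(\|y\|^2/R^2)$ and letting $R\to\infty$.

First, $\operatorname{div}(\chi\varphi By)=(\langle\nabla\chi,By\rangle-\chi q)\varphi$. Therefore

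$$\mathbb E[1_Aq]=-\int_{\partial A}\chi\langle By,\nu\rangle\varphi+\mathbb E\big[1_A\big((1-\chi)q+\langle\nabla\chi,BX\rangle\big)\big]. \tag{3}$$

We have $\mathbb E[q^2+\|BX\|^2]=3\|B\|^2\le3$. So the last integrand vanishes outside an event of probability $3/M^2$, and its expectation is at most $c/M$ by Cauchy–Schwarz.

For the boundary term, consider the field

$$V=\langle By,\nu\rangle B\nu-\langle B\nu,\nu\rangle By$$

on $\partial A$. It is tangent, since $\langle V,\nu\rangle=0$. With $\nabla_\partial$ and $\operatorname{div}_\partial$ denoting tangential derivatives,

$$\nabla_\partial\langle By,\nu\rangle=B\nu-\langle B\nu,\nu\rangle\nu+\mathrm{II}\,By,\qquad\operatorname{div}_\partial(B\nu)=\operatorname{tr}(B\,\mathrm{II}),$$

$$\nabla_\partial\langle B\nu,\nu\rangle=2\,\mathrm{II}\,B\nu,\qquad\operatorname{div}_\partial(By)=\operatorname{tr}B-\langle B\nu,\nu\rangle .$$

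Combining these gives

$$\operatorname{div}_\partial V-\langle V,y\rangle=-\langle By,\nu\rangle^2+\|B\nu\|^2+\langle B\nu,\nu\rangle q-\langle\mathrm{II}\,B\nu,By\rangle+\langle By,\nu\rangle\operatorname{tr}(B\,\mathrm{II}). \tag{4}$$

The divergence theorem on $\partial A$ says that

$$\int_{\partial A}\big[\chi(\operatorname{div}_\partial V-\langle V,y\rangle)+\langle\nabla\chi,V\rangle\big]\varphi=0 .$$

On the support of $\chi$, the norm $\|V\|$ and each of the last four terms of (4) are at most $c\beta M(1+\|\mathrm{II}\|_*)$ in absolute value. Hence

$$\int_{\partial A}\chi\langle By,\nu\rangle^2\varphi\le c\beta M(\Gamma+K).$$

By Cauchy–Schwarz, the boundary term in (3) is at most $c\sqrt{\beta M\Gamma(\Gamma+K)}$. $\square$

*Proof of Proposition 2.* Put $A_x=(A-\rho x)/\sigma$. By (2),

$$\nabla^2U_\theta1_A(x)=\cot^2\theta\ \mathbb E[1_{A_x}(G)(GG^\top-I)],\qquad\cot^2\theta\le k .$$

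We have $\mathbb E[\sigma^{-d}\varphi((y-\rho X)/\sigma)]=\varphi(y)$. A change of variables therefore gives $\mathbb E\,\Gamma(A_X)=\sigma\Gamma$ and $\mathbb E\,K(A_X)=\sigma^2K$. Apply Lemma A.3.1 to $A_x$ for almost every $x$, and average using Cauchy–Schwarz. $\square$

## A.4 PROOF OF PROPOSITION 3

If $N\ge d$ there is nothing to prove. Otherwise, define

$$\Psi(f)=\sum_j\rho^j\|f_j\|_2^2,\qquad\delta(f)=\|f\|_2^2-\Psi(f)=\tfrac12\,\mathbb E\big(f(X)-f(X_\theta)\big)^2 .$$

Expand $f$ in orthonormal Hermite polynomials, in coordinates whose first axis is a unit vector $v$. Measuring along $v$ raises the expectation of $\Psi$ by

$$\sum_\alpha\hat f(\alpha)^2\rho^{|\alpha|-\alpha_1}(1-\rho^{\alpha_1})\ \ge\ (1-\rho)\sum_\alpha\hat f(\alpha)^2\alpha_1\rho^{|\alpha|-1}=\frac1k\,v^\top\Sigma(f)v .$$

The same holds for every restriction $f^{(t)}$. Since $\mathbb E\|f^{(t)}\|_2^2=\|f\|_2^2$, we get $\mathbb E\,\delta(f^{(t)})\le\delta(f)$, and the total increase of $\mathbb E\Psi$ is at most $\operatorname{Var}f\le1$. So for some fixed $t<N$, the top eigenvalue $\lambda$ of $\Sigma(f^{(t)})$ satisfies $\mathbb E\lambda\le k/N$.

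Condition on the history at this time. Let $\bar f$ and $\bar w$ be the restrictions of $f$ and $w$. Then $\operatorname{Var}\bar w\le1$, by boundedness or by the Gaussian Poincaré inequality. Take $F$ and $\Pi$ from Theorem 3 applied to $\bar w$. We split $\operatorname{Var}\bar f$ into three orthogonal parts.

1. For $j>k$ we have $1-\rho^j\ge\frac12$. So $\sum_{j>k}\|\bar f_j\|_2^2\le2\delta(\bar f)$.
2. For $j\le k$ we have $\rho^{j-1}\ge\frac13$. In coordinates adapted to $F$, each Hermite term involving $F$ has degree at least one in $F$. So
$$\sum_{j=1}^k\big\|\bar f_j-\mathbb E[\bar f_j\mid\Pi X]\big\|_2^2\le3\operatorname{tr}\big((I-\Pi)\Sigma(\bar f)\big)\le3Lr\lambda .$$
3. The sum $\sum_{j=1}^k\|\mathbb E[\bar w_j\mid\Pi X]\|_2^2$ is at most $1$, hence at most its square root. So
$$\sum_{j=1}^k\big\|\mathbb E[\bar f_j\mid\Pi X]\big\|_2^2\le2\|\bar f-\bar w\|_2^2+2L\eta_r(\bar w)+2/k .$$

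Compressing a matrix to a subspace does not increase $\|\cdot\|_{(r)}$, so $\mathbb E\,\eta_r(\bar w)\le\eta_r(w)$. Averaging over the history gives

$$\mathbb E\operatorname{Var}\bar f\le2\delta(f)+3/k+2\|f-w\|_2^2+4/k .$$

Further measurements cannot increase the expected conditional variance. $\square$

## A.5 PROOFS OF THEOREM 2, THEOREM 1 AND COROLLARY 1

**Simulating measurements.** Condition on $X$ and on the first $t-1$ measurements of $X_\theta$. The next one has law $\mathcal N(\rho\langle v_t,X\rangle,\sigma^2)$, because $v_t$ is orthogonal to the earlier directions. We sample from this law using halfspace queries.

Draw $R$ from the $\chi_3$ distribution, and lay down a uniformly shifted grid of spacing $2\sigma R$. Find the cell containing $\rho\langle v_t,X\rangle$ by doubling and bisection, and return its midpoint. Given $R$, the rounding error is uniform on $[-\sigma R,\sigma R]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so after averaging over $R$ the error is exactly $\mathcal N(0,\sigma^2)$.

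The search takes $O(1+\log(1+|\langle v_t,X\rangle|/(\sigma R)))$ queries. The variable $\langle v_t,X\rangle$ is standard normal. Indeed, $\langle v_t,X_\theta\rangle$ is standard normal, $v_t$ is a function of $X_\theta$, and $X-\rho X_\theta\sim\mathcal N(0,\sigma^2I)$ is independent of $X_\theta$. So the expected cost of a step is $O(\log k)$.

*Proof of Theorem 2.* Put $f=1_A$, $w=U_\theta1_{A'}$ and $\alpha=\gamma(A\triangle A')$. Apply Proposition 2 to $A'$, with $M$ a large constant multiple of $k^2L$ and $r=\lceil M^6p^2(p+K(A'))^2\rceil$. This gives $L\eta_r(w)\le1/k$. Also $k^2Lr\le k^{O(k)}(1+K(A')^2)\le N$, so Proposition 3 applies.

By Ledoux's inequality for $A'$,

$$\mathbb P[f(X)\ne f(X_\theta)]\le2\alpha+p\theta,\qquad\|f-w\|_2^2\le\|f-w\|_1\le\alpha+p\theta .$$

The input $X_\theta$ is standard Gaussian. So the expected conditional variance of $f(X_\theta)$ after $N$ steps is at most $4\alpha+3p\theta+7/k$. Guessing the more likely value of a bit errs with probability at most twice its variance. The error for $f(X)$ is therefore at most

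$$2(4\alpha+3p\theta+7/k)+2\alpha+p\theta\le10\alpha+28p/\sqrt k\le10\alpha+\epsilon/2 .\qquad\square$$

*Proof of Theorem 1.* The lower bound follows from Proposition 1 by letting $n$ decrease to $C^\epsilon(A)$.

For the upper bound, let $A'$ be any set admissible in the definition of $\kappa_{\epsilon/2}(A)$. Apply Theorem 2 to the task $A'$ itself, with parameters $16p$ and $\epsilon/2$. This gives a randomized encoder for $A'$ with error at most $\epsilon/4$ and expected cost at most $n=\Lambda(1+K(A')^2)$. For some value of its internal randomness, $\text{cost}/n+\text{error}/(\epsilon/4)\le2$. The resulting deterministic encoder has expected cost at most $2n$ and error at most $\epsilon$ on $A$. Take the infimum over $A'$. $\square$

*Proof of Corollary 1.* Take $A'$ from Proposition 1 with $n=1+C^\epsilon(A)$, and apply Theorem 2 with $16p$ in place of $p$. $\square$

## A.6 PROOFS FOR THE CASE STUDY

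*Proof of Proposition 4.* Let $f$ be a prediction with error at most $\epsilon$. Lemma A.1.1 and Cauchy–Schwarz give

$$\sqrt{\mathbb E\ell}\ge\mathbb E\big[f\cdot(d-\|X\|^2)\big]\ge\tfrac12\,\mathbb E\big|d-\|X\|^2\big|-\sqrt{2d\epsilon}\ge c\sqrt d-\sqrt{2d\epsilon}.\qquad\square$$

*Proof of Proposition 5.* Let $\bar\Phi$ be the standard normal tail. Put $a=c_1\epsilon$ for a large constant $c_1$, $b=p/(4a)$ and $d=\lfloor a/\bar\Phi(b)\rfloor$. For small $\epsilon$ we have $a\le\frac12$, $b$ is large, and $d\ge e^{b^2/2}/(4b)$. Let $\psi$ increase smoothly from $0$ on $(-\infty,b]$ to $1$ on $[b+1/b,\infty)$, with $|\psi''|\le cb^2$. Put $u(x)=\sum_i\psi(x_i)$. The normal density at $b$ is at most $2b\bar\Phi(b)$, so

$$\mathbb E\sum_i|\partial_iu|\le2ab,\qquad\mathbb E\|\nabla^2u\|_*\le cab^2 .$$

The coarea argument of A.1 gives a regular value $s\in(0,1)$ for which $A=\{u>s\}$ satisfies

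$$\Gamma(A)\le\int_{\partial A}\sum_i|\nu_i|\,\varphi\le4ab=p,\qquad K(A)\le cab^2=O(p^2/\epsilon).$$

The set $A$ lies between $\{\max_ix_i>b+1/b\}$ and $\{\max_ix_i>b\}$. Since $\bar\Phi(b+1/b)\ge c\bar\Phi(b)$, we get $c_0a\le\gamma(A)\le a$ for an absolute constant $c_0$. Take $c_1=4/c_0$. Then $\operatorname{Var}1_A\ge2\epsilon$, so every prediction $f$ with error at most $\epsilon$ has $\operatorname{Cov}(f,1_A)\ge\epsilon$.

By permutation symmetry, $\int_{\partial A}|\langle v,\nu\rangle|\varphi\le p/\sqrt d$ for every unit vector $v$. Apply Ledoux's inequality with $\theta=\pi/2$ on almost every line parallel to $v$, and use the area formula. This shows that resampling the coordinate along $v$ changes the label with probability at most $2p/\sqrt d$.

Consider the hybrids $Z_j=\Pi_jX+(I-\Pi_j)G$. Given $\mathcal F_j$, the vector $Z_j$ is standard Gaussian, and $Z_{j+1}$ resamples its coordinate along $v_{j+1}$. Also $Z_0=X$, and $Z_\ell$ is standard Gaussian and independent of $\mathcal F_\ell$. Therefore

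$$\epsilon\le\mathbb E\big[f(X)\big(1_A(Z_0)-1_A(Z_\ell)\big)\big]\le\sum_{j\ge0}\mathbb P[\ell>j]\,\frac{2p}{\sqrt d}=\frac{2p\,\mathbb E\ell}{\sqrt d}.$$

Thus $\mathbb E\ell\ge\epsilon\sqrt d/(2p)\ge e^{b^2/5}$ for small $\epsilon$. $\square$

*Proof of Proposition 6.* Let the input consist of $x^1,\dots,x^m\in\mathbb R^r$ and $y\in(\mathbb R^r)^{\otimes m}$. Put

$$A_0=\{\langle y,x^1\otimes\dots\otimes x^m\rangle>0\}.$$

Along the stationary curve $t\mapsto X\cos t+G\sin t$, the defining polynomial almost surely has at most $2(m+1)$ zeros per period. The expected number of zeros in $[0,\theta]$ is thus at most $(m+1)\theta/\pi$, so $A_0$ is $(m+1)$-stable. It is decided exactly by $mr+1$ adaptive measurements. Proposition 1 with $\epsilon=1/64$ gives a smooth $A$ with the stated area and curvature and with $\gamma(A\triangle A_0)\le1/8$.

Now fix $n$ measurements, and reveal $x^1,\dots,x^m$ for free. The measurements are then determined by $Py$, for a fixed orthogonal projection $P$ of rank at most $n$. Let $\xi$ be the normalization of $x^1\otimes\dots\otimes x^m$, so that $\mathbb E\xi\xi^\top=r^{-m}I$. The best prediction of the sign of $\langle y,\xi\rangle$ from $Py$ errs with probability $\arccos(\|P\xi\|)/\pi\ge(1-\|P\xi\|)/2$. The overall error on $A_0$ is therefore at least $(1-\sqrt{n/r^m})/2$. Error $1/8$ on $A$ implies error at most $1/4$ on $A_0$, which forces $n\ge r^m/4$. $\square$

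*Proof of Proposition 7.* The function $f$ is $1$-Lipschitz, so $\operatorname{Var}f\le1$. The function $w=U_\theta f$ is regular, convex and $1$-Lipschitz. By convexity, integration by parts and homogeneity of $f$,

$$\mathbb E\|\nabla^2w\|_*=\mathbb E\Delta w=\rho^2\,\mathbb E\langle X,\nabla f(X)\rangle=\rho^2W .$$

So $r=1+\lceil(kLW)^2\rceil$ gives $L\eta_r(w)\le1/k$. In the notation of A.4,

$$\|f-w\|_2^2\le\delta(f)\le\frac1k\sum_jj\|f_j\|_2^2=\frac1k\,\mathbb E\|\nabla f\|^2\le\frac1k .$$

Proposition 3 now bounds the expected conditional variance by $2/k+2/k+7/k$. $\square$
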